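# The Iteration Complexity of the Cone Partitioning Algorithm with ω-Subdivisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cone partitioning algorithm with pure ω-subdivisions, which minimizes a continuous quasiconcave function over a polytope, is known to be finite for every tolerance $\varepsilon>0$. We bound its number of iterations from both sides. Let $n$ be the dimension and $m$ the number of constraints other than those of the initial cone. For a Lipschitz objective, every run stops after $O(\varepsilon^{-E})$ iterations, where $E=O(n\log n\cdot\min\{m\log 2m,\ n^{3/2}\})$. For $n\ge16$ and $8\le m\le n$, this exponent is optimal in the worst case up to a factor $O(\log m)$. Moreover, there is a fixed instance with at most $3n/2$ facets on which every run takes $\varepsilon^{-\Omega(n^2)}$ iterations as $\varepsilon\to0$. For $\varepsilon=0$ and best-first selection we give corresponding convergence rates.

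**Key words:** Cone partitioning, Iteration complexity, ω-Subdivision, (Quasi)concave minimization

## 1. Introduction

This paper deals with the problem

$$(CP)\qquad f^*=\min\{f(x)\mid x\in Q\},\qquad Q=K^0\cap P'.$$

Here $f$ is continuous and quasiconcave on $\mathbb R^n$, $n\ge2$, and $K^0$ is a cone with vertex $O$ and $n$ independent edges. The polyhedron $P'=\{x\mid Ax\le\mathbf 1\}$ is given by a matrix $A$ with $m$ rows $a^1,\dots,a^m$, and $Q$ is bounded. Minimizing $f$ over any full dimensional polytope reduces to at most $n+1$ such problems [4, Section 2.1].

Conical algorithms for $(CP)$ go back to Tuy [12]. After Zwart [14] had found that the original method can cycle, Bali [1] and Zwart [15] turned it into a partitioning method. Each cone is split along the ray through a point ω supplied by a linear program. For a long time convergence could be guaranteed only by using bisections, either always (Thoai and Tuy [11]) or occasionally (Tuy [13]). The pure ω-strategy was eventually justified by Jaumard and Meyer [4, 5] and, independently, by Locatelli [7]. In particular, Theorem 5 of [4] asserts finiteness for $\varepsilon>0$ and convergence for $\varepsilon=0$. Locatelli and Raber [8] treated the simplicial analogue, and Kuno and Ishihama [6] gave another proof together with a new subdivision rule. These results are qualitative, and we know of no published estimate of how the number of iterations grows with $1/\varepsilon$, $n$ and $m$.

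We replace the finiteness statement of [4] by an explicit bound, valid for every order of processing the cones (Theorem 3). We then show that the bound is nearly optimal when $m=O(n)$ (Theorem 6). For Lipschitz objectives, $n\ge16$ and $8\le m\le n$, the worst-case exponent of $1/\varepsilon$ lies between

$$c_1\,nm\log n\qquad\text{and}\qquad c_2\,nm\log n\log m,$$

where $c_1,c_2>0$ are absolute constants. The exponent can therefore be quadratic in the dimension, although on the same instances a uniform partition has exponent $n-1$.

The upper bound starts from two ideas of [4]: using the hyperplane given by the dual linear program, and following one edge along a sequence of nested cones. In place of the passage to the limit made there, we bound the size of a nearly triangular matrix of slacks. The lower bound rests on a reformulation of the deletion test as a covering problem.

Sections 2 and 3 recall the basic operations and the algorithm. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 lists what remains open.

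## 2. Basic operations

We follow [4] for the γ-extensions (Section 2.1), the deletion test (Section 2.2) and the subdivision (Section 2.3), and introduce the constants that appear in our bounds.

### 2.1. γ-EXTENSIONS

Let $u^{01},\dots,u^{0n}$ be the points where the edges of $K^0$ meet the boundary of $P'$. Put

$$\Lambda^*=\max\Big\{\sum_j\lambda_j\ \Big|\ \sum_j\lambda_ju^{0j}\in Q\Big\},\qquad \kappa=\max_{i,\ x\in Q}(1-a^ix),\qquad \Gamma=3\max\{\Lambda^*,\kappa\}.$$

These numbers do not depend on $f$ or $\varepsilon$, and $\Gamma\ge3$.

Fix a compact convex set $C$ containing $(1+\tau_0)Q$ for some $\tau_0>0$, for example the simplex of [4, Section 2.2]. For $\gamma\le f(O)$, the set $D(\gamma)=\{x\in C\mid f(x)\ge\gamma\}$ is compact, convex and contains $O$. The *γ-extension* along a ray from $O$ is the last point of that ray in $D(\gamma)$.

Given $\varepsilon\ge0$, we call $\tau\in[0,1]$ a *margin* if

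$$(1+\tau)x\in C\quad\text{and}\quad f((1+\tau)x)\ge f(x)-\varepsilon\qquad\text{for all }x\in Q.\tag{1}$$

Zero is always a margin. If $\varepsilon>0$, a positive margin exists by uniform continuity. If $f$ has Lipschitz constant $L$ on $C$, one may take

$$\tau=\min\Big\{1,\ \tau_0,\ \frac{\varepsilon}{L\max_{x\in Q}\|x\|}\Big\}.\tag{2}$$

This covers every concave function on $\mathbb R^n$.

### 2.2. DELETION TEST

Let $K\subseteq K^0$ be a cone with $n$ independent edges, whose γ-extensions $y^1,\dots,y^n$ differ from $O$. The test solves

$$LP(K,\gamma)\qquad \max\Big\{\sum_j\lambda_j\ \Big|\ A\sum_j\lambda_jy^j\le\mathbf 1,\ \lambda\ge0\Big\}.$$

Let $\rho=\rho(K)>0$ be the optimal value and $\tilde\lambda$ an optimal solution, and put $\omega=\omega(K)=\sum_j\tilde\lambda_jy^j\in Q$. Then

$$x/\rho\in\operatorname{conv}\{O,y^1,\dots,y^n\}\subseteq D(\gamma)\qquad\text{for all }x\in K\cap P'.\tag{3}$$

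If $\rho\le1$, it follows that $f\ge\gamma$ on $K\cap P'$, and $K$ is deleted.

PROPOSITION 1 [4, Propositions 1 and 2]. *There is a convex combination $\alpha=\alpha(K)$ of the rows of $A$ such that $\alpha y^j\ge1/\rho$ for all $j$, with equality whenever $\tilde\lambda_j>0$.*

*Proof.* An optimal dual solution $\mu\ge0$ satisfies $\sum_i\mu_i=\rho$ and $\sum_i\mu_ia^iy^j\ge1$ for all $j$. Take $\alpha=\rho^{-1}\sum_i\mu_ia^i$ and use complementary slackness. □

### 2.3. ω-SUBDIVISION

For each $j$ with $\tilde\lambda_j>0$, a *subcone* of $K$ is obtained by replacing edge number $j$ by the ray through $\omega$. The other edges keep their numbers. The subcones, of which there are at most $n$, partition $K$. A *branch* is a sequence of cones each of which is a subcone of the preceding one.

## 3. Cone partitioning algorithm

The algorithm takes a tolerance $\varepsilon\ge0$ and maintains an incumbent $\bar x$ of value $\bar f$.

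**CPω algorithm**

*Step 1 (initialization).* Let $\bar x$ be the best of $O,u^{01},\dots,u^{0n}$. Solve $LP(K^0,\bar f-\varepsilon)$, and replace $\bar x$ by $\omega(K^0)$ if that point is better. Stop if $\rho(K^0)\le1$. Otherwise put $\mathcal L=\{K^0\}$.

*Step 2 (subdivision).* Remove a cone from $\mathcal L$ and form its subcones.

*Step 3 (deletion test).* Solve $LP(K,\bar f-\varepsilon)$ for each new subcone $K$, and insert into $\mathcal L$ those with $\rho(K)>1$.

*Step 4 (update).* Replace $\bar x$ by the best of $\bar x$ and the new points $\omega(K)$.

*Step 5 (optimality test).* Stop if $\mathcal L$ is empty. Otherwise go to Step 2.

An *iteration* is one execution of Steps 2–5. The algorithm of [4] uses the *best-first* rule, which selects a cone of largest $\rho$ in Step 2. We allow any selection rule and any optimal solutions of the linear programs. We have also included $\omega(K^0)$ in the incumbent update. Thus every edge passes through a point of $Q\setminus\{O\}$ of value at least $\bar f$, so all extensions differ from $O$. By (3), $\bar f\le f^*+\varepsilon$ when the algorithm stops.

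## 4. Convergence rate

We first record two inequalities that hold along a branch. Part (a) is Proposition 4 of [4], and part (b) is a quantitative form of equation (3) of that paper.

PROPOSITION 2. *Let $K$ and $K'$ be generated cones with data $\rho,\omega,\alpha$ and $\rho',\omega',\alpha'$, and let $\tau$ be a margin.*

(a) *If $K'$ is $K$ or a descendant of $K$, then $\rho'/\rho\le\alpha\omega'\le1$.*

(b) *If $K'$ is a proper descendant of $K$, and an edge of $K'$ through $\omega$ has positive weight in the optimal solution for $K'$, then $\alpha'\omega\le1/((1+\tau)\rho')$.*

*Proof.* Let $\gamma\ge\gamma'$ be the levels at which $K$ and $K'$ were tested.

(a) By Proposition 1, every $x\in K$ with $\alpha x\le1/\rho$ lies in $\operatorname{conv}\{O,y^1,\dots,y^n\}\subseteq D(\gamma')$. Hence each $\gamma'$-extension $y'$ along an edge of $K'$ satisfies $\alpha y'\ge1/\rho$. Summing with the optimal weights for $K'$ gives $\alpha\omega'\ge\rho'/\rho$. The other inequality holds because $\omega'\in P'$.

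(b) The incumbent was compared with $\omega$ before $K'$ was tested, so $\gamma'\le f(\omega)-\varepsilon$. By (1), the $\gamma'$-extension along this edge is $\theta\omega$ with $\theta\ge1+\tau$. Proposition 1 gives $\theta\alpha'\omega=1/\rho'$. □

In particular, $\rho$ does not increase along a branch. Put

$$\Phi=\min\{m(1+\ln m),\ (n+1)^{3/2}\},\qquad E=30\,n\,\Phi\ln n .$$

Our first main result is the following upper bound.

THEOREM 3. (a) *Let $\varepsilon>0$ and let $\tau>0$ be a margin. In every run of CPω, each branch contains at most $30\,n\,\Phi\ln(\Gamma/\tau)$ subdivided cones, and an $\varepsilon$-optimal solution is returned after at most $(\Gamma/\tau)^E$ iterations.*

(b) *Let $\varepsilon=0$ and use the best-first rule. Suppose that iteration $k>\Gamma^E$ is reached. Let $\rho^k$ be the value of the selected cone, $\bar f^k$ the incumbent value at that moment, and $x^*$ an optimal solution. Then*

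$$\rho^k-1\le\Gamma k^{-1/E}\qquad\text{and}\qquad f^*\le\bar f^k\le f(x^*/\rho^k).$$

*If $f$ has Lipschitz constant $L$ on $C$, then $\bar f^k-f^*\le L\|x^*\|\,\Gamma k^{-1/E}$.*

For Lipschitz $f$, (2) turns (a) into a bound of $O(\varepsilon^{-E})$ iterations. Part (b) concerns the incumbent. We neither use nor revisit the assertion of [4] on the cluster points of the points ω.

The proof depends on the fact that a nearly triangular matrix with a short factorization must be small. Part (b) below adapts the determinant argument used to bound the eluder dimension of linear functions (Russo and Van Roy [10]), with discounting as in Russac, Vernade and Cappé [9]. Part (a) exploits nonnegativity, and it is this part that gives the nearly optimal exponent.

PROPOSITION 4. *Let $t_1\le\dots\le t_T$ and $\Delta=t_T-t_1$. Let $(b_{ij})$ be a $T\times T$ matrix with entries in $[0,M]$ such that*

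$$b_{ii}\ge1\quad\text{for all }i,\qquad b_{ij}\le t_j-t_i\quad\text{for }i<j.$$

(a) *If $b_{ij}=\sum_{\nu=1}^m\mu_{i\nu}\sigma_{j\nu}$ with all $\mu_{i\nu},\sigma_{j\nu}\ge0$, then*

$$T\le2m\big[\ln(2mM)+2+(3\ln m+7)\Delta\big].$$

(b) *If the matrix has rank at most $r$, then $T\le12r^{3/2}\Delta+6r\ln(5rM)$.*

*Proof.* (a) Dividing row $i$ by $b_{ii}$, we may assume $b_{ii}=1$. The terms $\mu_{i\nu}\sigma_{i\nu}$ smaller than $1/(2m)$ contribute at most $1/2$ to $b_{ii}$. Hence for some index $\nu$, which we now omit,

$$\sum_{i\in I}\mu_i\sigma_i\ge\frac T{2m},\qquad\text{where } I=\Big\{i\ \Big|\ \mu_i\sigma_i\ge\frac1{2m}\Big\}.\tag{4}$$

For $i<j$ in $I$ we have

$$\frac{\sigma_j}{\sigma_i}=\frac{\mu_i\sigma_j}{\mu_i\sigma_i}\le2m(t_j-t_i)\le me^{t_j-t_i},\qquad \frac{\sigma_i}{\sigma_j}=\frac{\mu_j\sigma_i}{\mu_j\sigma_j}\le2mM.$$

With $h_i=\ln\sigma_i-t_i$, this gives

$$-\ln(2mM)-\Delta\le h_j-h_i\le\ln m.\tag{5}$$

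Split $I$ into the classes $I_l=\{i\in I\mid\lfloor h_i\rfloor=l\}$. By (5), at most $\ln(2mM)+\Delta+2$ classes are nonempty. For each of these, let $J_l$ be the smallest interval containing the $t_i$ with $i\in I_l$.

If $i<j$ are consecutive members of a class, then $\sigma_i\le e\sigma_j$, so $\mu_i\sigma_i\le e(t_j-t_i)$. The last member of the class has $\mu_i\sigma_i\le1$. Thus the class contributes at most $1+e|J_l|$ to the sum in (4).

Let $l_0=\lceil\ln m\rceil+1$. If $l'\ge l+l_0$, the right inequality of (5) forces every member of $I_{l'}$ to precede every member of $I_l$. Intervals $J_l$ whose indices are congruent modulo $l_0$ therefore have disjoint interiors, and $\sum_l|J_l|\le l_0\Delta$. Altogether,

$$\frac T{2m}\le\ln(2mM)+\Delta+2+e(\ln m+2)\Delta,$$

which implies (a).

(b) We may assume that the rank equals $r$. Write $b_{ij}=u_i^\top x_j$ with $u_i,x_j\in\mathbb R^r$. Choose $r$ of the $u_i$ whose determinant has largest absolute value, and change coordinates so that they become the unit vectors. Cramer's rule gives $\|u_i\|^2\le r$ for all $i$. The coordinates of $x_j$ are now entries of the matrix, so $\|x_j\|^2\le rM^2$.

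Put $q_i=\exp\big(-\frac1{16r}-4\sqrt r\,(t_{i+1}-t_i)\big)$ for $i<T$, and $q_T=1$. Define

$$W_{T+1}=0,\qquad W_i=x_ix_i^\top+q_iW_{i+1},\qquad H_i=r^{-1}\mathrm{Id}+q_iW_{i+1}.$$

Since $s^2e^{-s}\le1$ for $s\ge0$,

$$u_i^\top H_iu_i\le1+\sum_{j>i}e^{-(j-i)/(16r)}\,e^{-4\sqrt r(t_j-t_i)}(t_j-t_i)^2\le1+16r\cdot\frac1{16r}=2.$$

As $u_i^\top x_i\ge1$, the Cauchy–Schwarz inequality yields $x_i^\top H_i^{-1}x_i\ge1/2$. Hence

$$\det(r^{-1}\mathrm{Id}+W_i)=(1+x_i^\top H_i^{-1}x_i)\det H_i\ge\tfrac32\,q_i^r\det(r^{-1}\mathrm{Id}+W_{i+1}).$$

Multiplying these inequalities, we obtain

$$\ln\det(\mathrm{Id}+rW_1)\ge T\big(\ln\tfrac32-\tfrac1{16}\big)-4r^{3/2}\Delta\ge T/3-4r^{3/2}\Delta.$$

On the other hand, $\operatorname{tr}W_1\le(16r+1)rM^2$. The arithmetic–geometric mean inequality then gives $\det(\mathrm{Id}+rW_1)\le(1+\operatorname{tr}W_1)^r\le(5rM)^{2r}$, which proves (b). □

PROPOSITION 5. *Let $\tau$ be a margin and $0<\eta\le1$. If $K_1,\dots,K_h$ is a branch of subdivided cones with $(1+\tau)\rho(K_h)\ge1+\eta$, then $h\le30\,n\,\Phi\ln(\Gamma/\eta)$.*

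*Proof.* Put $\ell=\ln(\Gamma/\eta)>1$, and extend the branch by a subcone of $K_h$. Each of the $h$ steps replaces one edge, so some edge number is replaced $T+1\ge h/n$ times. We may assume $T\ge1$.

Let $\rho_i,\omega_i,\alpha_i$, for $i=1,\dots,T+1$, be the data of the cones in which this edge is replaced, in their order on the branch. Put

$$g_i=(1+\tau)\rho_i-1,\qquad t_i=-\ln g_i .$$

The $g_i$ are nonincreasing. They lie in $[\eta,2\Lambda^*]$ because $\rho(K^0)\le\Lambda^*$. Hence the $t_i$ are nondecreasing and $t_T-t_1\le\ell$. Define

$$b_{ij}=\frac{1+g_{i+1}}{g_{i+1}}\,(1-\alpha_{i+1}\omega_j),\qquad 1\le i,j\le T.$$

These entries lie between $0$ and $2\kappa/\eta\le e^\ell$.

In the $(i+1)$th of the chosen cones, the edge about to be replaced passes through $\omega_i$ and has positive weight. Proposition 2(b) gives $\alpha_{i+1}\omega_i\le1/(1+g_{i+1})$, that is, $b_{ii}\ge1$. For $i<j$, Proposition 2(a) gives

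$$b_{ij}\le\frac{1+g_{i+1}}{g_{i+1}}\Big(1-\frac{1+g_j}{1+g_{i+1}}\Big)=1-\frac{g_j}{g_{i+1}}\le t_j-t_{i+1}\le t_j-t_i.$$

The number $1-\alpha_{i+1}\omega_j$ is a convex combination of the $m$ nonnegative slacks $1-a^\nu\omega_j$, with coefficients depending only on $i$. Proposition 4(a) therefore applies and yields

$$T+1\le m(8\ln m+23)\,\ell\le30\,m(1+\ln m)\,\ell.$$

The matrix also has rank at most $r=n+1$. Since $\ln(5r)\le2\sqrt r$, Proposition 4(b) yields $T+1\le30r^{3/2}\ell$. The result follows from $h\le n(T+1)$. □

*Proof of Theorem 3.* Consider a rooted tree with at most $n$ children per node and at most $30n\Phi\ln(\Gamma/\eta)$ nodes on each branch. Its number of nodes is at most

$$n^{30n\Phi\ln(\Gamma/\eta)}=(\Gamma/\eta)^E.$$

Every subdivided cone has $\rho>1$, so (a) follows from Proposition 5 with $\eta=\tau$.

Under the best-first rule the selected values are nonincreasing. The first $k$ selected cones thus form a rooted tree in which all values are at least $\rho^k$. Proposition 5 with $\tau=0$ and $\eta=\min\{1,\rho^k-1\}$ gives $k\le(\Gamma/\eta)^E$. Hence $\eta\le\Gamma k^{-1/E}<1$, which is the first assertion of (b).

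If $x^*$ lies in a deleted cone, then $\bar f^k=f^*\le f(x^*/\rho^k)$, because $x^*/\rho^k\in Q$. Otherwise $x^*$ lies in a cone of value at most $\rho^k$ that was tested at a level $\gamma\ge\bar f^k$, and (3) gives $f(x^*/\rho^k)\ge\bar f^k$. The last assertion follows from $\|x^*-x^*/\rho^k\|\le(\rho^k-1)\|x^*\|$. □

## 5. Lower bound

An optimal solution of a linear program has *maximal support* if its support contains that of every other optimal solution. Any point in the relative interior of the optimal face has this property. Our second main result is the following.

THEOREM 6. *Let $m\ge8$ and $n\ge m+2$, and put*

$$E_1=\frac{m-5}8\Big\lfloor\frac{n-m+1}3\Big\rfloor,\qquad E_2=\frac{m-5}8\log_2\big((n-m+1)!\big).$$

*There is an instance of $(CP)$, independent of $\varepsilon$, with rational data, a concave piecewise linear objective and $\Gamma\le6$, for which the following hold.*

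(a) *For $0<\varepsilon\le2^{-12}/m$, every run of CPω makes at least $(2^{12}m\varepsilon)^{-E_1}$ iterations.*

(b) *For the same $\varepsilon$, every run that uses optimal solutions of maximal support makes at least $(2^{12}m\varepsilon)^{-E_2}$ iterations.*

(c) *For $\varepsilon=0$, every best-first run reaches each iteration $k\ge1$, and $\rho^k-1>k^{-1/E_1}/(2^{12}m)$.*

In the construction, five constraints drive a recurrent process. The other $m-5$ constraints split each period of this process into many rounds. In each of these rounds a large set of edges can be replaced in exponentially many orders, and every order gives a different branch.

### 5.1. THE DELETION TEST AS A COVERING PROBLEM

Let $A$ have all its entries in $[1/2,1]$, with an entry $1$ in each column. Take

$$K^0=\mathbb R^n_+,\qquad p(x)=\max_ia^ix,\qquad f=-p,\qquad C=\Big\{x\ge0\ \Big|\ \sum_jx_j\le4\Big\},$$

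and let $0\le\varepsilon\le1$. Then $\kappa=1$, $\Lambda^*\le2$, and $\tau=\varepsilon$ is a margin. We have $p=1$ at all the points $u^{0j}$ and $\omega(K)$, so $\bar f=-1$ throughout the run. If $x\ge0$ and $p(x)=1$, the extension along the ray through $x$ is $(1+\varepsilon)x$.

We say that this ray has the *label* $(v,b)$, with $v\in\mathbb R^m$ and *cost* $b>0$, if $Ax=\mathbf 1-v/b$. Labels are defined up to a positive factor, and they satisfy $0\le v\le(b/2)\mathbf 1$. Different rays may have the same label. With a list of labels $(v^l,b_l)$ we associate the covering problem

$$Z=\min\Big\{\sum_lb_lz_l\ \Big|\ \sum_lz_lv^l\ge6\cdot\mathbf 1,\ z\ge0\Big\}.\tag{6}$$

PROPOSITION 7. *Suppose that (6) is feasible for the labels of the edges of $K$. Then $Z>6$ and*

$$(1+\varepsilon)\rho(K)=1+\frac6{Z-6}.$$

*The optimal solutions of the deletion test correspond one-to-one, with the same supports, to the optimal solutions $z^*$ of (6). The ray through the corresponding point $\omega$ has the label*

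$$\Big(\sum_lz_l^*v^l-6\cdot\mathbf 1,\ Z-6\Big).\tag{7}$$

*If the label (7) is added to the list, it has weight zero in every optimal solution of the enlarged covering problem.*

*Proof.* Put $\lambda'=(1+\varepsilon)\lambda$ and $\rho'=\sum_l\lambda'_l$. The constraints of the deletion test become

$$\sum_l\lambda'_lv^l/b_l\ge(\rho'-1)\mathbf 1.$$

A feasible point $z$ of (6) has cost $\zeta\ge12$. The formulas

$$\lambda'_l=\frac{b_lz_l}{\zeta-6},\qquad z_l=\frac{6\lambda'_l}{b_l(\rho'-1)}$$

define inverse bijections between these points and the feasible $\lambda'$ with $\rho'>1$. Under them $\rho'=\zeta/(\zeta-6)$, which is decreasing in $\zeta$. This proves the assertions on optimal values and solutions. Formula (7) follows from $A\omega=\sum_l\lambda'_l(\mathbf 1-v^l/b_l)$.

Finally, suppose that weights $z$ on the old labels and $\theta>0$ on (7) are feasible. Then $(z+\theta z^*)/(1+\theta)$ is feasible for (6), so $\sum_lb_lz_l\ge Z$. The total cost is at least $Z+\theta(Z-6)>Z$. □

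Repeating a label does not change the value of (6). The total weight of that label can be shared arbitrarily among its copies.

### 5.2. A RECURRENT SEQUENCE OF LABELS

Put $d=m-5\ge3$. For $j\ge0$, let $u_j\in\mathbb R^m$ have the entry $2$ in row $1+(j\bmod2)$, the entry $3$ in row $3+(j\bmod3)$, and zeros elsewhere. For $c=1,\dots,d$, let $\mathbf e_c$ be the unit vector of row $5+c$. We use two kinds of labels of *index* $j$:

- a *leader* is a label $(u_j,b)$, and its *quota* is $0$;
- a *follower* with *tag* $c$ and *quota* $\varphi>0$ is a label $(u_j+6\mathbf e_c/\varphi,\ b)$.

We construct sets $G_0,G_1,\dots$ of labels. The set $G_j$ consists of a leader of index $j$, whose cost is denoted by $B_j$, and, when $4$ divides $j$, one follower of index $j$ for each tag. The following properties will hold.

(P1) The followers in $G_j$ have quotas at most $1/(2d)$. Their costs lie in $(B_j,2B_j]$ and increase strictly with the tag.

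(P2) $6\le B_j\le24d\cdot4^j$, and $B_j>B_{j-2}+2B_{j-3}$ if $j\ge3$.

For $j=0,1,2,3$, put $B_j=24d\cdot4^j$. Give the follower with tag $c$ in $G_0$ the quota $1/(2d)$ and the cost $24(d+c)$. Then (P1) and (P2) hold, and these $m-1$ labels satisfy $v\le(b/2)\mathbf 1$.

*Stage* $j\ge4$ starts from the list $G_{j-4}\cup\dots\cup G_{j-1}$ and consists of *rounds*. In a round we solve (6) for the current list. We then exchange the cheapest remaining member of $G_{j-4}$, called the *outgoing* label, for the label (7). The stage ends when $G_{j-4}$ is exhausted, and the new labels form $G_j$.

PROPOSITION 8. *In every round of stage $j$, problem (6) has a unique optimal solution. This solution is positive on the outgoing label and on every follower in the list, and $Z-6\le72d\cdot4^j$. The new label has index $j$. It is a leader if the outgoing label is a leader, and otherwise it is a follower with the same tag. The set $G_j$ satisfies (P1) and (P2).*

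*Proof.* We use induction over the rounds, and include in the hypothesis that all quotas are at most $1/(2d)$.

For $t=0,\dots,4$, consider the labels of index $j-t$ in the current list. Let $F_t$ be the sum of their quotas, $\beta_t$ their least cost, and $Y_t$ their total weight in (6). If there is no label of index $j$ yet, then $Y_0=F_0=0$ and the terms with $\beta_0$ are omitted. Note that $\sum_tF_t\le1/2$.

*The optimal solution.* Each tag occurs exactly once in the list. The last $d$ rows of (6), together with $z\ge0$, therefore say that each weight is at least the corresponding quota. The first five rows read

$$Y_1+Y_3\ge3,\quad Y_1+Y_4\ge2,\quad Y_2\ge2,\quad Y_0+Y_2+Y_4\ge3,\quad Y_0+Y_3\ge2.\tag{8}$$

For given $Y_t\ge F_t$, the cost is least exactly when the excess $Y_t-F_t$ is placed on the cheapest label of its index. The cost then equals $\sum_l\varphi_lb_l+\sum_t\beta_t(Y_t-F_t)$. Moreover,

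$$\sum_t\beta_tY_t=\beta_0Y_0+(\beta_1-\beta_3-\beta_4)Y_1+\beta_2Y_2+\beta_3(Y_1+Y_3)+\beta_4(Y_1+Y_4).\tag{9}$$

All the coefficients on the right are positive, since $\beta_1=B_{j-1}>B_{j-3}+2B_{j-4}\ge\beta_3+\beta_4$. The five terms attain their lower bounds simultaneously only at

$$Y_0=F_0,\quad Y_1=F_1,\quad Y_2=2,\quad Y_3=3-F_1,\quad Y_4=2-F_1.$$

This point satisfies $Y_t\ge F_t$. It satisfies the last two inequalities of (8) with the common surplus

$$s=1+F_0-F_1\in[1/2,\,3/2].$$

It therefore gives the unique optimum. Every follower has positive weight, and so has the outgoing label, because $Y_4>F_4$.

*The new label.* The cheapest labels of indices $j-2$ and $j-3$ are leaders. Hence the vector in (7) is $su_j$ if the outgoing label is a leader. It is $su_j+6(Y_4-F_4)\mathbf e_c/\varphi$ if the outgoing label has tag $c$ and quota $\varphi$. After division by $s$, we obtain a label of the required kind, with cost and quota

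$$b'=\frac{Z-6}s,\qquad \varphi'=\frac{s\varphi}{2-F_1-F_4}\le\varphi.\tag{10}$$

*The new leader.* In the first round of the stage we have $F_0=0$, so $1/2\le s\le1$. By (9),

$$Z\ge\sum_t\beta_tY_t\ge2B_{j-2}+3B_{j-3}+2B_{j-4}.$$

Since $B_{j-3}\ge6$, it follows that

$$B_j\ge Z-6\ge2(B_{j-2}+B_{j-3}+B_{j-4}).\tag{11}$$

In the other direction, $\sum_l\varphi_lb_l\le24d\cdot4^{j-1}$, and therefore

$$B_j\le2Z\le48d\cdot4^j\Big(\frac14+\frac2{16}+\frac3{64}+\frac2{256}\Big)<24d\cdot4^j.$$

This proves (P2).

*The new followers.* Further rounds occur only when $4$ divides $j$, and then $F_1=0$. Compare two consecutive rounds, whose outgoing labels have costs $b<b^+$. Let $Z,s,b',\varphi'$ refer to the first of them, and let $w\in(0,2]$ be the weight of its outgoing label.

In the second round this weight passes to the next outgoing label, and the label just created receives its quota $\varphi'$. All other weights are unchanged. Hence

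$$Z^+=Z+w(b^+-b)+\varphi'b',\qquad s^+=s+\varphi'\ge1.$$

By (10), the next new cost is $b'+w(b^+-b)/s^+$. The new costs thus increase strictly. Their total increase over the stage is at most $2B_{j-4}$, which is at most $B_j$ by (11). Together with (10), this proves (P1).

Finally, in every round of the stage, $Z-6=sb'\le3B_j\le72d\cdot4^j$. □

### 5.3. COUNTING THE CONES

*Proof of Theorem 6.* Put $S=n-m+1$ and $N=\lfloor S/3\rfloor$. Take the $m-1$ labels of $G_0\cup\dots\cup G_3$. Add $S-N$ spare copies of the follower with tag $d$, and $N$ spare copies of the follower with tag $d-1$. Let the columns of $A$ be the vectors $\mathbf 1-v/b$ for these $n$ labels. This defines an instance of the form described in Section 5.1, and the edges of $K^0$ carry the chosen labels.

Say that a cone *belongs to a round* if every label in the list of that round is carried by one of its edges, and each edge carries either a label of the list or the new label of the round. Propositions 7 and 8 show that such a cone has the following properties, whichever optimal solution is used.

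- The ray through $\omega$ carries the new label.
- For each follower in the list, and for the outgoing label, some edge carrying that label has positive weight. If the solution has maximal support, all these edges have positive weight.
- If the round is in stage $j$, then $(1+\varepsilon)\rho\ge1+1/(12d\cdot4^j)$.

Let $0<\eta\le2^{-12}/m$. Consider a moment of the run at which every generated cone with $(1+\varepsilon)\rho>1+\eta$ has been subdivided. Put

$$q=\Big\lfloor\log_{256}\frac1{16m\eta}\Big\rfloor\ge1,\qquad\text{so that}\qquad q>\frac18\log_2\frac1{2^{12}m\eta}.\tag{12}$$

We have $12d\cdot4^{4q}\eta<1$. Hence every generated cone that belongs to a round of stages $4,\dots,4q$ has been subdivided.

We follow branches from $K^0$ through these stages. Tags leave the list in the cyclic order $1,\dots,d$, and we read them modulo $d$. We maintain the following condition at the start of each round: if $c$ is the next tag to leave, then tag $c-1$ has $S-N$ spare copies and tag $c-2$ has $N$. This accounts for all spare copies, and it holds for $K^0$.

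If the outgoing label is a leader, we pass to the subcone in which its edge is replaced.

If the outgoing label has tag $c$, we first replace $S-2N$ edges with tag $c-1$ and $N$ edges with tag $c-2$, one at a time. All intermediate cones belong to the same round, so either tag can be chosen at each step. This gives

$$\binom{S-N}{N}\ge\binom{2N}N\ge2^N$$

possible orders. We then replace the edge carrying the outgoing label, which is unique because $d\ge3$. Now tag $c$ has $S-N$ spare copies and tag $c-1$ has $N$, as required.

Different orders lead to different cones, since they select different subcones at the first step where they disagree. Stages $4,\dots,4q$ contain $dq$ rounds in which a follower leaves. Counting only the cones reached just before the last replacement of the last round, we find that the number of iterations made so far is at least

$$2^{Ndq}\ge(2^{12}m\eta)^{-E_1},\tag{13}$$

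where we used (12). Taking $\eta=\varepsilon$ and the moment of termination proves (a).

For (b), change the rule for the rounds in which a follower leaves. Mark $S$ edges, leaving one edge of each label unmarked. Replace the marked edges in any order, and then replace the outgoing edge. Spare copies always carry follower labels, so with maximal support all $S!$ orders occur. The count becomes $(S!)^{dq}\ge(2^{12}m\varepsilon)^{-E_2}$.

For (c), take $\eta=k^{-1/E_1}/(2^{12}m)$. Suppose that the run stops before iteration $k$, or that $\rho^k\le1+\eta$. Then, after at most $k-1$ iterations, all generated cones with $\rho>1+\eta$ have been subdivided. This contradicts (13), whose right side equals $k$. □

To compare the two theorems, consider an instance in dimension $n$ with at most $m$ rows and an objective that is Lipschitz on $C$. Let $I(\varepsilon)$ be the largest number of iterations of a run with tolerance $\varepsilon$. Define $E^*(n,m)$ as the supremum, over all such instances, of

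$$\limsup_{\varepsilon\to0}\frac{\ln(1+I(\varepsilon))}{\ln(1/\varepsilon)}.$$

COROLLARY 9. *There are absolute constants $c_1,c_2>0$ such that, for $n\ge16$ and $m\ge8$,*

$$c_1\,n\ln n\cdot\min\{m,n\}\ \le\ E^*(n,m)\ \le\ c_2\,n\ln n\cdot\min\{m\ln m,\ n^{3/2}\}.$$

*The same bounds hold if only best-first runs are allowed.*

*Proof.* The upper bound follows from Theorem 3(a) and (2). For the lower bound, apply Theorem 6(b) with $\min\{m,\lfloor n/2\rfloor\}$ rows. Neither result depends on the selection rule. □

For $m=\lfloor n/2\rfloor$ we have $E_1=\Omega(n^2)$. Already at $\varepsilon=2^{-13}/m$, every run then makes $2^{\Omega(n^2)}$ iterations, although $Q$ has at most $2^{3n/2}$ vertices.

On this instance the subdivision rule is responsible for the large count, since a much smaller partition passes the deletion test. The edgewise subdivision [2] cuts the simplex $\{x\ge0\mid\sum_jx_j=1\}$ into $\lceil8n/\varepsilon\rceil^{n-1}$ simplices of $\ell_1$-diameter at most $\varepsilon/8$. Let $a$ be a row attaining $p$ at one vertex of such a simplex. At each of its vertices $x$ we have $ax\ge p(x)-\varepsilon/4\ge(1-\varepsilon/2)p(x)$. The corresponding extensions $y$ satisfy $ay\ge(1+\varepsilon)(1-\varepsilon/2)\ge1$, so the cone over the simplex is deleted.

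## 6. Conclusion

We have turned the finiteness theorem for the cone partitioning algorithm into an explicit iteration bound. For Lipschitz objectives, $n\ge16$ and $8\le m=O(n)$, the worst-case exponent of $1/\varepsilon$ is determined up to a factor $O(\log m)$. The ω-subdivision is usually preferred to bisection because it uses the structure of the problem [3, 4], yet in the worst case it generates far more cones than a uniform partition.

Two gaps remain in Corollary 9. We do not know whether the factor $\log m$ is necessary. When the number of constraints is unrestricted, our bounds place the exponent only between the orders $n^2\log n$ and $n^{5/2}\log n$.

## References

1. Bali, S. (1973), *Minimization of a Concave Function on a Bounded Convex Polyhedron*, Ph.D. Thesis, University of California at Los Angeles.
2. Edelsbrunner, H. and Grayson, D.R. (2000), Edgewise subdivision of a simplex, *Discrete and Computational Geometry* 24: 707–719.
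3. Horst, R. and Tuy, H. (1993), *Global Optimization (Deterministic Approaches)*, 2nd edn., Springer, Berlin.
4. Jaumard, B. and Meyer, C. (1998), A simplified convergence proof for the cone partitioning algorithm, *Journal of Global Optimization* 13: 407–416.
5. Jaumard, B. and Meyer, C. (2001), On the convergence of cone splitting algorithms with ω-subdivisions, *Journal of Optimization Theory and Applications* 110: 119–144.
6. Kuno, T. and Ishihama, T. (2015), A convergent conical algorithm with ω-bisection for concave minimization, *Journal of Global Optimization* 61: 203–220.
7. Locatelli, M. (1999), Finiteness of conical algorithms with ω-subdivisions, *Mathematical Programming* 85: 593–616.
8. Locatelli, M. and Raber, U. (2000), On convergence of the simplicial branch-and-bound algorithm based on ω-subdivisions, *Journal of Optimization Theory and Applications* 107: 69–79.
9. Russac, Y., Vernade, C. and Cappé, O. (2019), Weighted linear bandits for non-stationary environments, *Advances in Neural Information Processing Systems* 32; arXiv:1909.09146.
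10. Russo, D. and Van Roy, B. (2013), Eluder dimension and the sample complexity of optimistic exploration, *Advances in Neural Information Processing Systems* 26.
11. Thoai, N.V. and Tuy, H. (1980), Convergent algorithms for minimizing a concave function, *Mathematics of Operations Research* 5: 556–566.
12. Tuy, H. (1964), Concave programming under linear constraints, *Soviet Mathematics* 5: 1437–1440.
13. Tuy, H. (1991), Normal conical algorithm for concave minimization over polytopes, *Mathematical Programming* 51: 229–245.
14. Zwart, P.B. (1973), Nonlinear programming: Counterexamples to two global optimization algorithms, *Operations Research* 21: 1260–1266.
15. Zwart, P.B. (1974), Global maximization of a convex function with linear inequality constraints, *Operations Research* 22: 602–609.
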